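# From Non-Linearity Back to Linearity: How Much Masked Autoencoders Can Gain on Ferromagnetic Images

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear masked autoencoder (MAE) sees only the pairwise correlations of its data, while a non-linear MAE can use correlations of every order. We compare the best linear MAE with the best MAE of any architecture, measuring each by the variance of the masked pixels that it explains. Consider any ferromagnetic Ising model without external field, on any graph, at any temperature and with any number of hidden spins. For masking ratios $m\ge 1/2$, we prove that the two MAEs differ by a factor of at most $9\kappa(1+\log d)$, where $d$ is the number of pixels and $\kappa$ is at most the number of pixels in a patch. For ferromagnetic Gaussian fields the factor is $1+m$, whatever the patch size. Suppose further that correlations at distance $r$ are comparable to $r^{-\eta}$ on a $\nu$-dimensional grid, with $0<\eta<\nu/2$. Then the logarithm disappears, and the optimal non-linear MAE with patches of side $p$ draws its information from distances of order $p(1-m)^{-1/(\nu-\eta)}$. The constants in this law may depend on $p$, except for Gaussian fields with $\eta<1$.

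## 1. Introduction

A masked autoencoder [16] hides a random fraction of the patches of an image and learns to predict them from the rest. Bisulco et al. [5] solved the linear version of this problem and illustrated the solution on an Ising chain. They proposed that MAEs learn spatial correlations, at a scale set by the masking ratio and the patch size. For non-linear MAEs their evidence is empirical, and they note that higher-order correlations may allow better reconstruction.

It is not obvious that the linear theory should carry over. There are distributions on which a linear MAE explains nothing and a non-linear MAE succeeds. Even among Ising models the optimal predictor has no closed form, and near a critical point the data are far from Gaussian at every scale.

We show that *for ferromagnetic data without external field, pairwise correlations limit what any MAE can explain*. Our results concern optimal predictors, so the upper bounds apply to every architecture and training procedure. Our contributions are the following.

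1. For every zero-field Ising ferromagnet, we bound the slope of the optimal non-linear loss curve by the variance that a linear MAE explains. For $m\ge1/2$, non-linearity then increases the explained variance by a factor of at most $O(\kappa\log d)$ (Theorem 1).
2. We remove the patch factor $\kappa$ in two settings: patches rendered from one hidden spin each, if the linear MAE acts on a suitable scalar token (Corollary 2), and ferromagnetic Gaussian fields (Theorem 3).
3. For Ising and Gaussian ferromagnets with slowly decaying power-law correlations, we determine the spatial scale of the optimal non-linear MAE up to constants, at each fixed patch size (Theorem 4). For Gaussian fields with $\eta<1$ the result is also uniform in the patch size.

## 2. Linear and Non-linear Masked Autoencoders

Let $X\in\mathbb R^d$, $d\ge2$, be a random image whose pixels have mean zero and variance one, and let $\Sigma=\mathbb E[XX^\top]$. The pixels are partitioned into patches, and $P(i)$ is the patch of pixel $i$. Each patch is visible independently with probability $q=1-m\in(0,1)$. We write $S$ for the set of visible pixels and $R\in\{0,1\}^d$ for its indicator.

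For a set $T$ of pixels let $g_i(T)=\operatorname{Var}\mathbb E[X_i\mid X_T]$. The **gain** of the optimal MAE is

$$G_i(q)=\mathbb E\,g_i\big(S\setminus P(i)\big),\qquad G(q)=\frac1d\sum_iG_i(q).$$

The smallest mean squared error that any MAE can reach on the masked pixels is $1-G(q)$.

A linear MAE predicts a masked pixel $i$ by $w^\top(R\odot X)/q$. The vector $w$ vanishes on $P(i)$ and depends on neither the image nor the mask. Let $\Sigma_0=\operatorname{blkdiag}(\Sigma)$ keep the within-patch entries of $\Sigma$. Averaging over the mask as in [5], the best linear gain is

$$G^{\rm lin}_i(q)=\max_w\Big\{2(\Sigma w)_i-w^\top\Sigma w-\frac mq\,w^\top\Sigma_0w\Big\},\qquad G^{\rm lin}=\frac1d\sum_iG_i^{\rm lin}.\tag{1}$$

Unlike [5], we score only the masked pixels and impose no bottleneck. Clearly $G^{\rm lin}\le G$.

### 2.1 Characterizing the gain on Ising models

A *zero-field Ising ferromagnet* is a law

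$$\mathbb P(\sigma)\propto\exp\Big(\sum_{u,v}J_{uv}\sigma_u\sigma_v\Big),\qquad J_{uv}\ge0,$$

on finitely many spins $\sigma_u=\pm1$. An **Ising image** consists of any $d$ of these spins, the others being hidden. We also allow limits of such laws, for instance a finite window of the critical model on $\mathbb Z^2$.

Let $\kappa=\|\Sigma_0\|_{\rm op}$. It lies between $1$ and the largest number of pixels in a patch. Let $e_1,\dots,e_d$ be the eigenvalues of the cross-patch correlation matrix $K=\Sigma-\Sigma_0$, write $e^+=\max(e,0)$, and put

$$\Lambda(q)=\frac1d\sum_{k=1}^d\frac{e_k^2}{2e_k^++4\kappa/q}.\tag{2}$$

**Theorem 1.** *For every Ising image, every partition into patches and every $m\in(0,1)$,*

$$m(1-m)\,G'(q)\le9\kappa\,\Lambda(q)\le9\kappa\,G^{\rm lin}(q).\tag{3}$$

*If $m\ge1/2$, then*

$$\Lambda(q)\le G^{\rm lin}(q)\le G(q)\le9\kappa\Big[1+\log\Big(1+\frac{q\|\Sigma\|_{\rm op}}{2\kappa}\Big)\Big]\Lambda(q).\tag{4}$$

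*In particular, $G\le9\kappa(1+\log d)\,G^{\rm lin}$ for $m\ge1/2$.*

The proof is in Appendix A. It follows the gain as patches are revealed one at a time. The gain grows at a rate set by squared posterior covariances, and two different estimates control these. An inequality of Ding, Song and Sun [9] bounds each entry by the prior correlation, whatever has been observed. An unbiased linear estimate of the image bounds the averaged posterior covariance in operator norm. The first estimate handles the small eigenvalues of $K$, and the second handles the large ones.

**In summary, on Ising images the spectrum of the cross-patch correlations determines the optimal gain up to the factor in (4).**

**Remark (denoisers).** Gaussian noise gives a simpler inequality. Let $Y=\sqrt tX+Z$ with $Z$ standard Gaussian, and $G(t)=d^{-1}\mathbb E\|\mathbb E[X\mid Y]\|^2$. A standard identity gives $G'(t)=d^{-1}\mathbb E\|\operatorname{Cov}(X\mid Y)\|_F^2$ [11, 12]. We have $0\le\operatorname{Cov}(X\mid Y)\le\Sigma$ entrywise by [14] and [9, Corollary 1.3]. Comparison with the best linear estimate gives $\mathbb E\operatorname{Cov}(X\mid Y)\preceq\Sigma(I+t\Sigma)^{-1}$. Hence

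$$tG'(t)\le d^{-1}\operatorname{Tr}\big[t\Sigma^2(I+t\Sigma)^{-1}\big],$$

and the right side is exactly the gain of the best linear denoiser.

**Both hypotheses are needed.** Take single-pixel patches. Four uniform signs conditioned to have product $1$ are symmetric under a global flip, but they are not ferromagnetic. They have $G^{\rm lin}=0$ and $G=q^3$.

Next, let $X$ be all ones with probability $\varepsilon=2^{-d}$ and uniform otherwise. This is a limit of ferromagnets with one hidden spin and non-zero fields. The covariance matrix is $(1-\varepsilon)(I+\varepsilon\mathbf 1\mathbf 1^\top)$, so a linear predictor explains variance at most $d\varepsilon^2$. Any $k$ visible pixels all equal one with probability $a\le2^{1-k}$, and the conditional mean given them has variance $\varepsilon^2(1/a-1)$. The optimal predictor therefore explains at least $\varepsilon^2\big((1+q)^{d-1}/2-1\big)$. The ratio is exponential in $d$.

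### 2.2 Patches rendered from hidden spins

A patch may show its content through texture, which a pixel-level linear model cannot read. To model this, let $(\sigma_u)_{u\le d}$ be an Ising image of hidden labels. Given the labels, draw the patches $X_u$ independently from one of two fixed distinct laws, according to the sign of $\sigma_u$. The two laws may have any dimension and need only have finite second moments. Define the scalar token $T_u=\mathbb E[\sigma_u\mid X_u]$.

**Corollary 2.** *In this model, for $m\ge1/2$, some linear MAE applied to the visible tokens explains at least $1/(18(1+\log d))$ times as much variance of the masked patches as the optimal MAE.*

The proof is in Appendix B. Up to this factor, **a non-linearity inside each patch, followed by fixed linear mixing across patches, is enough.**

### 2.3 What happens for Gaussian ferromagnets?

Call a centered Gaussian image *ferromagnetic* if $\Sigma$ is invertible and the off-diagonal entries of $\Sigma^{-1}$ are non-positive. Its optimal MAE is linear in the visible pixels, but the weights are a complicated function of the mask. The linear MAE (1) must use the same weights for all masks.

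**Theorem 3.** *For every ferromagnetic Gaussian image, every partition into patches, every pixel $i$ and all $q,q'\in(0,1)$,*

$$G_i^{\rm lin}(q)\ge\frac{G_i(q')}{1+mq'/q},\qquad m=1-q.$$

*In particular $G_i(q)\le(1+m)G_i^{\rm lin}(q)$. Moreover, merging patches never increases $G_i(q)$.*

The proof is in Appendix C. Taking $q=kq'$ shows that a linear MAE with $k$ times as many visible patches comes within $1/k$ of the optimal loss.

> **Section Summary**
> 1. On zero-field Ising ferromagnets with $m\ge1/2$, non-linearity multiplies the explained variance by at most $O(\kappa\log d)$.
> 2. For patches rendered from one spin each, a scalar token removes the factor $\kappa$.
> 3. On Gaussian ferromagnets the factor is at most $1+m$, for every pixel and patch size.

## 3. Understanding the Spatial Scale of Non-linear MAEs

Natural images have correlations that decay roughly as a small power of distance [25]. We now ask how far the optimal MAE looks on data of this kind.

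Let the pixels form the grid $\{1,\dots,N\}^\nu$, with the sup-norm distance, and let the patches be the cubes of a regular tiling with side $p$. Assume that for some $0<\eta<\nu/2$ and $c_1,c_2>0$,

$$c_1(1+|i-j|)^{-\eta}\le\Sigma_{ij}\le c_2(1+|i-j|)^{-\eta}\quad\text{for all }i,j.\tag{5}$$

The critical planar Ising model satisfies (5) with $\eta=1/4$ [10]. Green's functions of long-range random walks give ferromagnetic Gaussian examples in the plane for every $\eta\in(0,1)$ [1].

Let $G_{\le r}$ be the optimal gain when each pixel is predicted only from the visible patches that come within distance $r$ of it. Define

$$\xi=p\,(1-m)^{-1/(\nu-\eta)}.$$

**Theorem 4.** *Let $X$ be an Ising image or a ferromagnetic Gaussian image satisfying (5). If $m\ge1/2$ and $N\ge4\xi$, then*

$$c\,\xi^{-\eta}\le G^{\rm lin}\le G\le C\,\xi^{-\eta},\tag{6}$$

$$G_{\le r}\le C\,(r/\xi)^{\nu-2\eta}\,G\qquad(p\le r\le\xi),\tag{7}$$

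$$G-G_{\le r}\le C\,(\xi/r)^{\eta}\big(1+\log(r/\xi)\big)\,G\qquad(r\ge\xi).\tag{8}$$

*The constants $c,C>0$ depend only on $\nu,\eta,c_1,c_2$ and $p$. For Gaussian images with $\eta<1$ they do not depend on $p$.*

The proof is in Appendix D. By (7), a receptive field much smaller than $\xi$ loses almost all of the gain. By (8), a receptive field much larger than $\xi$ keeps almost all of it. We assume neither a Markov property on the grid nor translation invariance.

> **Section Summary**
> 1. Under (5), at a fixed patch size, the linear MAE is within a constant factor of optimal for all $m\ge1/2$, provided $N\ge4\xi$.
> 2. The optimal non-linear MAE then works at the scale $\xi$, which can be read off from pairwise correlations.

## 4. From Theory to Practice: Choosing the Mask

**Which masking ratio erases a feature of a given size?** Bisulco et al. probe MAEs with filters of adjustable width. Under the assumptions of Theorem 4, fix $1\le s\le N$ and take $\lfloor N/s\rfloor^\nu$ disjoint cubes of side $s$. On each cube place a filter $F=\sum_ia_iX_i$ with $|a_i|\le s^{-\nu}$. The natural size of its variance is $s^{-\eta}$, which the cube average attains.

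**Corollary 5.** *On average over the cubes, no function of the masked image explains more than $Cs^{-\eta}(s/\xi)^\eta$ of the variance of $F$. The linear estimate $\sum_ia_iR_iX_i/q$ has mean squared error at most $Cs^{-\eta}(\xi/s)^{\nu-\eta}$. Here $C$ depends on $\nu,\eta,c_1,c_2,p$.*

*Proof.* By convexity, $\mathbb E\big(\mathbb E[F\mid S,X_S]^2\big)$ is at most the average of $q+mG_i$ over the cube. The cubes cover at least a fraction $2^{-\nu}$ of the grid, and $q\le C\xi^{-\eta}$. So (6) gives the first claim. The error of the linear estimate is $(m/q)\,a^\top\Sigma_0a\le\kappa/(qs^\nu)$, which gives the second. ∎

Filters of variance comparable to $s^{-\eta}$ are thus lost when $s\ll\xi$ and kept when $s\gg\xi$. **At a fixed patch size, no encoder can move this threshold by more than a constant factor.**

**How do masking ratio and patch size trade off?** For Gaussian images with $\eta<1$, the scale is preserved when $1-m$ is proportional to $p^{\nu-\eta}$. Larger patches therefore call for less masking. This agrees in direction with the experiments of [5], although it is not a theorem about linear-probe accuracy.

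> **Section Summary**
> 1. Under (5), $\xi$ is the size of the finest such filter that survives masking.
> 2. In the Gaussian case with $\eta<1$, the scale depends on the hyperparameters only through $(1-m)/p^{\nu-\eta}$, up to constants.

## 5. Related Work

Theories of MAEs have used linear models [5, 26], augmentation graphs [27], latent hierarchies [19] and solvable high-dimensional models [21]. Conde Mendes et al. [6] give a model in which non-linear autoencoders find structure that linear ones miss. Hunt et al. [18] relate the receptive field of diffusion denoisers to a scale defined by the power spectrum.

The closest probabilistic results concern trees. There, linear estimators attain the reconstruction threshold of the symmetric Ising model [13], and reconstruction obeys a capacity criterion [23]. Theorem 1 is a comparison of this type on arbitrary graphs, for random masks and an average target. Its main input is the inequality of [9], proved earlier on trees in [4]. Bauerschmidt and Dagallier [2] applied that inequality along a noise flow to prove log-Sobolev inequalities. That random observations reduce posterior correlations is the pinning lemma of Montanari [22], and operator forms appear in [11, 12].

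The proof of Theorem 3 adapts the idea, due to Lyons [20] and Benjamini, Pemantle and Peres [3], of bounding the energy of a hitting distribution. Corollary 2 uses a comparison with erasure channels, as in [24].

For the critical planar Ising model, Galicza and Pete [15] study reconstruction from sparse samples, and Nahum and Jacobsen [7] analyze spin measurements by renormalization arguments. Ding, Huang and Xia [8] determine the correlation length in a random field, and Huang and Xia [17] study Gaussian observations of the spins.

## 6. Conclusion

For zero-field ferromagnets, the linear theory of MAEs controls the optimal non-linear MAE. It determines the explained variance up to explicit factors. Under power-law correlations it also determines the spatial scale.

Three gaps remain. We do not know whether the factors $\kappa$ and $\log d$ in Theorem 1 are necessary, and we have not proved that $\xi$ has the right dependence on $p$ for general Ising images. Theorem 1 compares explained variances, so it says little when the linear MAE already explains a constant fraction. Finally, we do not analyze training dynamics or downstream classification.

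# Supplementary Material

## A. Ising images: Characterizing the gain

We use one external fact. Add arbitrary fields $h$ to a zero-field ferromagnet, allowing the values $\pm\infty$, which pin spins. Then for every spin $i$ and every unpinned spin $k$,

$$0\le\tfrac12\big(\mathbb E_h[\sigma_i\mid\sigma_k=1]-\mathbb E_h[\sigma_i\mid\sigma_k=-1]\big)\le\mathbb E_0[\sigma_i\sigma_k].\tag{9}$$

The left inequality is the FKG inequality [14]. The right one is [9, Theorem 1.1], with the perturbing field infinite at $k$ and zero elsewhere. For conditionings of positive probability, (9) passes to limits of laws.

For a set $T$ of pixels write $c_T(i,j)=\mathbb E\operatorname{Cov}(X_i,X_j\mid X_T)$.

**Lemma 6.** *For an Ising image and $T\subset T'$, we have $0\le c_{T'}(i,j)\le c_T(i,j)\le\Sigma_{ij}$. For every set $P$ of pixels,*

$$g_i(T\cup P)-g_i(T)\le\sum_{j\in P}\Sigma_{ij}\,c_T(i,j).$$

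*Proof.* Since $X_k$ takes two values,

$$\mathbb E[X_i\mid X_T,X_k]=\mathbb E[X_i\mid X_T]+\Delta_{ik}\big(X_k-\mathbb E[X_k\mid X_T]\big),$$

where $\Delta_{ik}$ is a function of $X_T$. Set $\Delta_{ik}=0$ when $X_T$ determines $X_k$. By (9), $0\le\Delta_{ik}\le\Sigma_{ik}$.

Let $v_k=\operatorname{Var}(X_k\mid X_T)$. Then $c_T(i,k)=\mathbb E[\Delta_{ik}v_k]\ge0$, and the law of total covariance gives

$$c_T(i,j)-c_{T\cup\{k\}}(i,j)=\mathbb E[\Delta_{ik}\Delta_{jk}v_k]\ge0.$$

As $c_\emptyset=\Sigma$, this proves the first claim. Taking $j=i$ gives

$$g_i(T\cup\{k\})-g_i(T)=\mathbb E[\Delta_{ik}^2v_k]\le\Sigma_{ik}\,c_T(i,k).$$

Add the pixels of $P$ one at a time and use the first claim. ∎

Define a symmetric matrix $U=U(q)$ by

$$U_{ij}=\mathbb E\,c_{S\setminus(P(i)\cup P(j))}(i,j)\quad\text{if }P(i)\ne P(j),$$

and $U_{ij}=0$ otherwise. Write $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$.

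**Lemma 7.** *For an Ising image, $0\le U\le K$ entrywise, $\|U\|_{\rm op}\le\kappa/(mq)$, and $G'(q)\le d^{-1}\langle K,U\rangle$.*

*Proof.* The entrywise bounds follow from Lemma 6.

Let $\Gamma=\mathbb E\operatorname{Cov}(X\mid S,X_S)$. The conditional mean has the smallest error matrix among all estimates. Comparing it with $(R\odot X)/q$ gives

$$0\preceq\Gamma\preceq(m/q)\Sigma_0.$$

The entries of $\Gamma$ are non-negative. If $P(i)\ne P(j)$, the conditional covariance vanishes unless both patches are masked, so $\Gamma_{ij}=m^2U_{ij}$. Thus $0\le m^2U\le\Gamma$ entrywise. The operator norm is monotone on entrywise non-negative matrices, which gives the norm bound.

Finally, differentiating the product law of the mask gives

$$G_i'(q)=\sum_{P\ne P(i)}\mathbb E\big[g_i(T_P\cup P)-g_i(T_P)\big],\qquad T_P=S\setminus(P(i)\cup P).$$

By Lemma 6 this is at most $\sum_jK_{ij}U_{ij}$. ∎

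**Lemma 8.** *For any image with centered pixels of unit variance, $G^{\rm lin}(q)\ge\Lambda(q)$.*

*Proof.* Let $v_k$ be orthonormal eigenvectors of $K$. Put

$$b_k=2e_k^++4\kappa/q,\qquad W_0=\sum_k\frac{e_k}{b_k}v_kv_k^\top,\qquad B=\operatorname{blkdiag}(W_0).$$

The rows of the symmetric matrix $W=W_0-B$ are admissible in (1). Since $W$ and $K$ vanish on the diagonal blocks,

$$\operatorname{Tr}(W\Sigma)=\operatorname{Tr}(W_0K)=\sum_ke_k^2/b_k.$$

Both $\|B\|_F$ and $\|W\|_F$ are at most $\|W_0\|_F$, and $\operatorname{Tr}(B\Sigma B)=\operatorname{Tr}(B\Sigma_0B)$. Therefore

$$\begin{aligned}\operatorname{Tr}(W\Sigma W)+\frac mq\operatorname{Tr}(W\Sigma_0W)&\le2\operatorname{Tr}(W_0\Sigma W_0)+2\operatorname{Tr}(B\Sigma B)+\frac{m\kappa}q\|W_0\|_F^2\\&\le2\operatorname{Tr}(KW_0^2)+\Big(4+\frac mq\Big)\kappa\|W_0\|_F^2\\&\le\sum_ke_k^2/b_k,\end{aligned}$$

using $4+m/q\le4/q$. Summing (1) over the rows of $W$ gives $d\,G^{\rm lin}\ge\sum_ke_k^2/b_k$. ∎

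**Proof of Theorem 1.** Let $a=\kappa/(mq)$ and $u_k=v_k^\top Uv_k$. By Lemma 7, $u_k\le a$ and $\|U\|_F^2\le\langle K,U\rangle$. Hence

$$\langle K,U\rangle\le2\langle K,U\rangle-\|U\|_F^2\le\sum_k(2e_ku_k-u_k^2).$$

The maximum of $2eu-u^2$ over $u\le a$ is $e^2$ if $e\le a$, and $2ae-a^2$ if $e>a$. In both cases it is at most $\frac94e^2/(1+e^+/a)$. In the second case this is the inequality $(e/2-a)^2\ge0$. So

$$G'(q)\le\frac9{4d}\sum_k\frac{e_k^2}{1+mq\,e_k^+/\kappa}.\tag{10}$$

Since $4(a+e_k^+)\ge b_k$, the right side is at most $9a\Lambda(q)$. With Lemma 8 this proves (3).

Now let $q\le1/2$ and $x_k=qe_k^+/(2\kappa)$. Apply (10) at each visible fraction $t\le q$, where $1-t\ge1/2$, and integrate from $G(0)=0$:

$$G(q)\le\frac{9q}{4d}\sum_ke_k^2\,\frac{\log(1+x_k)}{x_k}\le\frac{9q}{4d}\sum_ke_k^2\,\frac{1+\log(1+x_k)}{1+x_k}.$$

The first fraction is read as $1$ when $x_k=0$, and the second step uses $\log(1+x)\le x$. Finally, $b_k=(4\kappa/q)(1+x_k)$ and $e_k\le\|\Sigma\|_{\rm op}\le d$. This proves (4) and its stated consequence. ∎

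## B. Patches rendered from hidden spins

**Proof of Corollary 2.** The mean of a patch is affine in its label, say $\mathbb E[X_u\mid\sigma_u]=\mu+\delta\sigma_u$. Given $\sigma_u$, the patch is independent of the other patches. So the variance explained in a masked patch is $\|\delta\|^2$ times that explained in its label, and it suffices to compare predictions of the labels.

Let $G$, $G^{\rm lin}$ and $\Lambda$ refer to the label image with single-pixel patches, so that $\kappa=1$. Put $\theta=\mathbb ET_u^2>0$.

*Linear prediction from tokens.* We have $\mathbb ET_u=0$ and $\mathbb E[T_u\sigma_u]=\theta$, so $\mathbb E[T_u\mid\sigma_u]=\theta\sigma_u$. Given the labels, the variables $R_uT_u/(q\theta)$ are independent with means $\sigma_u$. Their unconditional second moments are $1/(q\theta)$. They thus have the same joint second moments with the labels as rescaled labels that are visible with probability $q\theta$. The best linear gain from tokens is therefore $G^{\rm lin}(q\theta)\ge\Lambda(q\theta)$.

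*Arbitrary prediction from patches.* Let $f_\pm$ be densities of the two rendering laws with respect to a common measure. Then

$$\beta:=\int\sqrt{f_+f_-}=\mathbb E\sqrt{1-T_u^2}\ge1-\theta.$$

For any prior $(\pi_+,\pi_-)$ on a label $\sigma_v$, the Cauchy–Schwarz inequality gives

$$\mathbb E\operatorname{Var}(\sigma_v\mid X_v)=4\pi_+\pi_-\int\frac{f_+f_-}{\pi_+f_++\pi_-f_-}\ge\beta^2\operatorname{Var}(\sigma_v).$$

Condition on all other observations. The conditional mean of a target label given $\sigma_v$ is affine in $\sigma_v$. Hence observing $X_v$ adds at most $1-\beta^2$ times the gain that observing $\sigma_v$ would add.

Let $\theta'=\min(1,2\theta)\ge1-\beta^2$. Replace the visible patches, one at a time, by their exact labels revealed independently with probability $\theta'$. No replacement lowers the gain, so the optimal gain from patches is at most $G(q\theta')$. By (4) and (2),

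$$G(q\theta')\le9(1+\log d)\Lambda(q\theta')\le18(1+\log d)\Lambda(q\theta).\qquad∎$$

## C. Gaussian ferromagnets

**Lemma 9.** *Let $X$ be a ferromagnetic Gaussian image and $i\notin T$.*

1. *$\Sigma\ge0$ entrywise, and $\mathbb E[X_i\mid X_T]=H^\top X$ for a vector $H\ge0$ supported on $T$.*
2. *The closed walks from $i$ carry non-negative weights, independent of $T$, such that $g_i(T)$ is the total weight of those that visit $T$. In particular $g_i$ is subadditive.*
3. *If $T\neq\emptyset$ and the denominator is positive, then $g_i(T)\le(\max_{j\in T}\Sigma_{ij})^2/\min_{j,k\in T}\Sigma_{jk}$.*

*Proof.* Rescale the coordinates so that the precision matrix is $I-A$, with $A\ge0$ entrywise. Positive definiteness and the Perron–Frobenius theorem show that $A$ has spectral radius less than one.

Given $X_T$, the other coordinates have covariance $\sum_{n\ge0}(A_{T^cT^c})^n$ and mean $\sum_{n\ge0}(A_{T^cT^c})^nA_{T^cT}X_T$. This proves part 1. The conditional variance of $X_i$ is the total weight of the closed walks that avoid $T$. Subtracting it from the unconditional variance proves part 2. Undoing the rescaling preserves both statements.

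For part 3, use $g_i(T)=(\Sigma H)_i=H^\top\Sigma H$. These identities give

$$\|H\|_1^2\min_{j,k\in T}\Sigma_{jk}\le g_i(T)\le\|H\|_1\max_{j\in T}\Sigma_{ij}.$$

Eliminate $\|H\|_1$. ∎

**Proof of Theorem 3.** Draw a mask with visible fraction $q'$, and let $H$ be the regression vector of $X_i$ on the visible pixels outside $P(i)$. Put $w=\mathbb EH$ and $\gamma=G_i(q')$. Then $(\Sigma w)_i=\gamma$, and Jensen's inequality gives

$$w^\top\Sigma w\le\mathbb E[H^\top\Sigma H]=\gamma.$$

Let $H_P$ and $w_P$ be the restrictions to a patch $P$. The vector $H_P$ vanishes unless $P$ is visible, so the Cauchy–Schwarz inequality gives $w_P^\top\Sigma w_P\le q'\,\mathbb E[H_P^\top\Sigma H_P]$. All cross terms $H_P^\top\Sigma H_{P'}$ are non-negative by Lemma 9. Summing over $P$ yields $w^\top\Sigma_0w\le q'\gamma$.

Using $w/(1+mq'/q)$ in (1) now proves the inequality.

By Lemma 9, $G_i(q)$ is a non-negative combination of terms $1-m^{n(\omega)}$, where $n(\omega)$ counts the patches other than $P(i)$ that the walk $\omega$ visits. Merging patches cannot increase $n(\omega)$. ∎

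## D. Spatial scale

**Proof of Theorem 4.** It suffices to prove

$$G^{\rm lin}\ge c\,\xi^{-\eta},\tag{11}$$

$$G_{\le r}\le Cq\,p^{-\eta}(r/p)^{\nu-2\eta}=C\xi^{-\eta}(r/\xi)^{\nu-2\eta}\qquad(r\ge p),\tag{12}$$

$$G-G_{\le r}\le Cr^{-\eta}\big(1+\log(r/\xi)\big)\qquad(r\ge\xi).\tag{13}$$

Indeed, (12) and (13) at $r=\xi$ give the upper bound in (6). Dividing them by $G\ge c\xi^{-\eta}$ gives (7) and (8).

*Proof of (11), for both models.* Let $w$ be the uniform probability vector on the pixels outside $P(i)$ within distance $2\xi$ of $i$. Since $N\ge4\xi$ and $\xi\ge p$, there are at least $(2\xi)^\nu-p^\nu\ge\xi^\nu$ such pixels. By (5),

$$(\Sigma w)_i\ge c\xi^{-\eta},\qquad w^\top\Sigma w\le C\xi^{-\eta},\qquad\frac mqw^\top\Sigma_0w\le\frac{Cp^{\nu-\eta}}{q\xi^\nu}=C\xi^{-\eta}.$$

A small constant multiple of $w$ in (1) proves (11), with a constant independent of $p$.

*Proof of (12) and (13), for Ising images.* Here constants may depend on $p$. Lemma 6 gives $g_i(T)\le\sum_{j\in T}\Sigma_{ij}^2$. Averaging over the mask gives $G_{\le r}\le Cq(r+p)^{\nu-2\eta}$, which implies (12).

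For (13), fix $i$. Keep the patches within distance $r$ of $i$ visible with probability $q$, and raise the probability $t$ for the other patches from $0$ to $q$. At time $t$ this mask can be coupled to contain a homogeneous mask of density $t$. Differentiating as in Lemma 7 and using the monotonicity in Lemma 6, we get

$$G-G_{\le r}\le\int_0^q\frac1d\sum_{|i-j|>r}\Sigma_{ij}U_{ij}(t)\,dt.\tag{14}$$

Lemma 7 gives $U(t)\le\Sigma$ entrywise and $d^{-1}\sum_{ij}U_{ij}(t)\le2\kappa/t$. Let $t_r=r^{-(\nu-\eta)}\le q$.

For $t\ge t_r$, the integrand in (14) is at most $Cr^{-\eta}/t$. For $t<t_r$, split the sum at distance $\rho=t^{-1/(\nu-\eta)}$. Use the entrywise bound at distances up to $\rho$ and the bound on the sum beyond $\rho$. The integrand is then at most

$$C\rho^{\nu-2\eta}+C\rho^{-\eta}/t\le C\,t^{\eta/(\nu-\eta)-1}.$$

Integration gives $G-G_{\le r}\le Cr^{-\eta}(1+\log(q/t_r))$. Since $q/t_r=(pr/\xi)^{\nu-\eta}$, this is (13).

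*Proof of (12) and (13), for Gaussian images.* By Lemma 9(3) and (5), a set $T$ at distance $\delta\ge1$ from $i$ satisfies

$$g_i(T)\le C\delta^{-2\eta}(1+\operatorname{diam}T)^\eta.\tag{15}$$

Cut $T$ into dyadic shells around $i$, apply (15) to each shell, and use subadditivity. This gives, for sets of any diameter,

$$g_i(T)\le C\delta^{-\eta}.\tag{16}$$

By subadditivity, the patches beyond distance $r$ add at most their own gain. So (16) gives $G-G_{\le r}\le Cr^{-\eta}$, which implies (13).

Subadditivity also bounds $G_{\le r}$ by the average over $i$ of $q\sum_Pg_i(P)$, where $P$ ranges over the other patches within distance $r$ of $i$. For a patch at distance $l\ge2$ from $P(i)$ in the patch grid, (15) gives $g_i(P)\le Cl^{-2\eta}p^{-\eta}$. These terms sum to at most $Cp^{-\eta}(r/p)^{\nu-2\eta}$.

For the at most $3^\nu$ adjacent patches, use (16). The average of $\delta^{-\eta}$ over the pixels of $P(i)$ is at most $p^{-1}\sum_{k=1}^pk^{-\eta}$. This is at most $Cp^{-\eta}$, with $C$ independent of $p$ when $\eta<1$. This proves (12). ∎
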